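# The Cost of Estimating a Hessian with Small Relative Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature Propagation (CP) is an unbiased estimator of the Hessian $H$ of a function of $n$ variables. Its analysis assigns variance $2H_{ii}^2$ to each diagonal entry, but CP is complex-valued in general, and its mean squared error can be arbitrarily larger even for convex functions. We construct a real unbiased estimator whose variance is at most $(2+\varepsilon)H_{ii}^2$ whenever $H\succeq0$. It uses $\tilde O((n/\varepsilon)^{1/3})$ Hessian-vector products, whatever the condition number. This yields every diagonal entry to relative error $\gamma$ from $\tilde O(n^{1/3}\gamma^{-4/3})$ products, improving a worst-case bound of $\tilde O(n^{1/2}\gamma^{-1})$ for a weaker error measure. We also prove that for general functions such accuracy is impossible at the cost of a constant number of gradients. For an explicit polynomial computable in $2n$ operations, approximating the diagonal of the Hessian within any fixed factor takes $\Omega(n\log n)$ arithmetic operations, even with randomization. This bound is unconditional and places no restriction on depth.

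## 1. Introduction

The diagonal of a Hessian is needed in preconditioning and in Score Matching, among other places. Automatic differentiation delivers a gradient, or a Hessian-vector product (Pearlmutter, 1994), for a constant multiple of the cost of the function. Reading off the diagonal from such products takes $n$ of them, so in practice it is estimated.

Martens, Sutskever and Swersky (2012), henceforth MSS, introduced CP, a rank-1 estimate $SS^\top$ obtained in a reverse sweep of the computational graph. They showed that it is unbiased (their Theorem 2.1). They also showed that with Gaussian noise its covariance depends on $H$ alone, and that its diagonal variance $2H_{ii}^2$ is optimal among factorized estimators (their Theorem 4.1). Finally, they proved that the exact diagonal requires circuits of superlinear size when the depth is bounded (their Theorem 6.1).

In this paper we strengthen both the positive and the negative result. The covariance formula of MSS measures error when $S$ is real, which CP ensures if the local curvature is positive semidefinite at *every node* of the graph. We give an estimator that is real and unbiased for every function, and that obeys the same formula up to $\varepsilon$ as soon as $H$ *itself* is positive semidefinite (Theorem 4.1). It costs about $n^{1/3}$ gradient evaluations. This is more than CP, but polynomially less than the best earlier guarantee of relative accuracy that we know.

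We then show that no method as cheap as CP has this accuracy for all functions (Theorem 6.1). Compared with the hardness theorem of MSS, ours removes the bound on depth and covers randomized approximation as well as exact computation. In particular, the theorem of Baur and Strassen (1983) that gradients are cheap does not extend to the diagonal or the trace of the Hessian.

## 2. Derivation of the estimator

We will build an approximate real factor of $H$ from a low-rank part and a polynomial square root, and then remove the bias with a small correction. The construction works well when the diagonal is roughly constant, and we will arrange this by applying it repeatedly. All proofs are in the appendices.

### 2.1. Setting and notation

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be twice continuously differentiable, and let $H$ be its Hessian at a given point. A *product* is one evaluation of $v\mapsto Hv$. Gaussian vectors and matrices have independent standard normal entries unless we say otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $A_i$ for the $i$-th row of $A$.

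One product with a Gaussian vector almost surely identifies the zero rows of $H$, so we assume there are none. When $H\succeq0$, let $\rho\ge4$ be a known upper bound on $\max_iH_{ii}/\min_iH_{ii}$. It enters only through $\log\log\rho$, so a very crude bound will do. For a failure probability $\delta\in(0,1)$, put
$$J_1=1+\lceil\log_2\log_2\rho\rceil,\qquad J_2=\lceil\log_2 4n\rceil,\qquad \lambda=\Big\lceil\ln\frac{4n(J_1+J_2+1)}{\delta}\Big\rceil .$$
The notation $\tilde O$ hides factors polynomial in $\log(n/\delta)$ and $\log\log\rho$.

### 2.2. What the covariance of CP measures

CP computes $S=\tilde Sv$, where $v$ is Gaussian and $\tilde S$ is a complex matrix with $\tilde S\tilde S^\top=H$. MSS derive
$$\operatorname{Cov}[S_iS_j,S_aS_b]=H_{ia}H_{jb}+H_{ib}H_{ja},\tag{1}$$
with the covariance taken without complex conjugation.

Write $\tilde S_i=x+\mathrm iy$ with $x,y$ real. Then $x^\top y=0$ and $H_{ii}=\|x\|^2-\|y\|^2$. The real estimate $\operatorname{Re}S_i^2=(x^\top v)^2-(y^\top v)^2$ therefore has variance
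$$2\|x\|^4+2\|y\|^4=\|\tilde S_i\|^4+H_{ii}^2 .$$
This equals $2H_{ii}^2$ only if $x=0$ or $y=0$. For example, compute $\frac12(c+1)\theta^2-\frac12c\theta^2$, where $c>0$, with one node for each term. Then $H=1$, but the variance is $(2c+1)^2+1$. Our goal is to obtain (1) for a real estimator.

### 2.3. A real factor

Let $A$ be symmetric, let $k\ge1$ be an integer, and let $\eta\in(0,1]$. Draw a Gaussian $\Omega\in\mathbb R^{n\times4k}$ and set
$$F=A\Omega\,(\Omega^\top A\Omega)_+^{-1/2},\qquad B=A-FF^\top .$$
Here $(\cdot)_+^{-1/2}$ replaces each positive eigenvalue $\mu$ by $\mu^{-1/2}$ and the other eigenvalues by zero. For $A\succeq0$, the matrix $FF^\top$ is the Nyström approximation. With $T_j$ the Chebyshev polynomials, let
$$\beta=\frac{50n}{k},\qquad q=\big\lceil\sqrt{\beta/\eta}\,\big\rceil,\qquad p(x)=\frac2\pi-\frac4\pi\sum_{j=1}^q\frac{T_j(1-2x)}{4j^2-1},$$
and define
$$P=\sqrt\beta\,p(B/\beta),\qquad \Sigma=FF^\top+P^2,\qquad R=A-\Sigma .$$
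A *sample* uses fresh independent Gaussian vectors $u,v,w$ and consists of
$$S=Fu+Pv,\qquad \hat A=SS^\top+\tfrac12\big((Rw)w^\top+w(Rw)^\top\big).\tag{2}$$
Forming $F$ takes $4k$ multiplications by $A$. Each sample takes $3q+1$ more, since $B$, $P$ and $R$ are only ever applied to vectors. Given $\Omega$, the vector $S$ is normal with covariance $\Sigma$, and hence
$$\mathbb E[\hat A\mid\Omega]=\Sigma+R=A\tag{3}$$
for every symmetric $A$. The next lemma says when the correction $R$ is small.

**Lemma 2.1.** *If $A\succeq0$ and $\operatorname{tr}A\le n$, then $\|R\|\le\eta$ with probability at least $1-2e^{-k/8}$.*

### 2.4. Finding the scale of each coordinate

To turn this absolute error into a relative one, we look for a positive diagonal matrix $D$ such that $A=D^{-1/2}HD^{-1/2}$ has all its diagonal entries of order 1. In the pseudocode below, $A$ always refers to the current $D$. Given $m=72\lambda$ sampled vectors, $\sigma_i$ denotes $3/2$ times the mean square of their $i$-th coordinates.

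1. Set $D\leftarrow I$.
2. **Repeat $J_1$ times:** draw $m$ vectors $Aw$ with $w$ Gaussian, and set $D_{ii}\leftarrow D_{ii}\sqrt{\sigma_i}$ for all $i$.
3. **Repeat $J_2$ times:** apply Section 2.3 to $A$ with $k=\lceil n^{1/3}\rceil+8\lambda$ and $\eta=1/6$, draw $m$ vectors $S$, and set $D_{ii}\leftarrow D_{ii}(\sigma_i+1/6)$ for all $i$.

Since $H$ has no zero rows, $D$ stays positive almost surely, whether or not $H\succeq0$.

**Lemma 2.2.** *This procedure uses $O(\lambda(n^{1/3}\log n+\log\log\rho))$ products. If $H\succeq0$, it ends with $1/5\le A_{ii}\le1$ for all $i$, except with probability at most $4n(J_1+J_2)e^{-\lambda}$.*

We can now define the estimator, given $\varepsilon\in(0,1]$ and an integer $k\ge8\lambda$. The *set-up* finds $D$ and then forms $F$ for the final $A$, using $k$ and $\eta=\varepsilon/30$. Each sample is
$$\hat H=D^{1/2}\hat AD^{1/2}.$$

## 3. Would something simpler do?

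The estimator $(Hw)w^\top$ has diagonal variance $\|H_i\|^2+H_{ii}^2$. For the all-ones matrix it needs on the order of $n$ samples to reach constant relative variance.

Diag++ (Baston and Nakatsukasa, 2022) first removes a low-rank part. For $H\succeq0$ it reaches Euclidean error $\gamma\|\operatorname{diag}H\|$ with $\tilde O(\gamma^{-1}\operatorname{tr}H/\|\operatorname{diag}H\|)$ products. This is $\tilde O(\sqrt n/\gamma)$ when the diagonal is constant, and the guarantee gives no relative control of small entries.

One can also approximate $H^{1/2}v$ by a polynomial in $H$ and square its entries (see Epperly, 2025, §17.2). The usual guarantee of relative accuracy then requires a degree of about the square root of the condition number, which may be infinite.

Our construction combines these ideas. Rescaling makes the trace at most $n$ while keeping every diagonal entry of order 1. Removing a part of rank $O(k)$ then brings the norm down to $O(n/k)$, after which degree $O(\sqrt{n/k})$ suffices. The two costs balance at $k=n^{1/3}$.

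## 4. Covariance analysis

In the following theorem, expectations and covariances are conditional on the set-up, which can be reused for any number of samples.

**Theorem 4.1.** *The set-up uses $O(k+\lambda(n^{1/3}\log n+\log\log\rho))$ products, and each sample uses $O(1+\sqrt{n/(\varepsilon k)})$. Both are $\tilde O((n/\varepsilon)^{1/3})$ for $k=\lceil(n/\varepsilon)^{1/3}\rceil+8\lambda$.*

*(a) For every $f$, the matrix $\hat H$ is real, symmetric and of rank at most 3, and $\mathbb E[\hat H]=H$.*

*(b) If $H\succeq0$, then with probability at least $1-\delta$ over the set-up, for all $i,j,a,b$,*
$$\big|\operatorname{Cov}[\hat H_{ij},\hat H_{ab}]-H_{ia}H_{jb}-H_{ib}H_{ja}\big|\le\varepsilon\sqrt{H_{ii}H_{jj}H_{aa}H_{bb}} .$$
*In particular, $\operatorname{Var}[\hat H_{ii}]\le(2+\varepsilon)H_{ii}^2$.*

When many samples are wanted, it pays to spend more on the set-up.

**Corollary 4.2.** *Let $H\succeq0$ and $\gamma\in(0,1]$. With $\tilde O(n^{1/3}\gamma^{-4/3})$ products one can find $h_1,\dots,h_n$ such that, with probability at least $1-2\delta$, we have $|h_i-H_{ii}|\le\gamma H_{ii}$ for all $i$.*

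Note that $n^{1/3}\gamma^{-4/3}<\sqrt n/\gamma$ exactly when $\sqrt n/\gamma<n$. So, up to logarithms, the corollary improves the worst-case bound for Diag++ throughout the range where that bound beats computing all of $H$. We do not know whether the exponent $1/3$ is optimal.

## 5. Practical aspects

If $H$ is indefinite and a diagonal damping matrix $\Lambda$ with $H+\Lambda\succeq0$ is known, we can estimate $H+\Lambda$ and subtract $\Lambda$. The result is unbiased for $H$, with diagonal variance at most $(2+\varepsilon)(H_{ii}+\Lambda_{ii})^2$.

Apart from the products, forming $F$ takes $O(nk^2)$ operations and a $4k\times4k$ eigendecomposition. Each application of $B$ takes $O(nk)$ operations. For fixed $\varepsilon$ this comes to $\tilde O(n^{5/3})$ operations and $\tilde O(n^{4/3})$ memory. Our analysis assumes exact arithmetic. We have not optimized the constants, and we make no empirical claims.

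## 6. Hardness of exact and approximate computation

It is natural to hope that a better way of propagating noise through the graph would give variance $O(H_{ii}^2)$ for every $f$ at the cost of CP. In this section we rule this out.

A *deterministic algorithm* is a finite algebraic computation tree (Ben-Or, 1983). It may form real affine combinations of its inputs and earlier results, and branch on signs, for free. Each multiplication, division or square root costs 1, and an undefined operation returns 0.

A *randomized algorithm* draws a seed from any distribution independent of the input, and runs a tree determined by the seed. Its outputs and cost are assumed measurable in the seed. Its *cost* is the supremum of the expected cost over inputs in $(0,1)^n$. The algorithm may be tailored to $f$ and may have any depth. Complex arithmetic can be simulated with constant overhead, so the model includes CP applied to a polynomial.

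To define the hard function, fix a prime $\ell$ and let
$$N=\ell^8,\qquad I=\{0,\dots,\ell^2-1\},\qquad W=\{0,\dots,\ell^3-1\},\qquad L_{ab}(t)=(\ell-t)a+tb .$$
Take a directed graph with layers $0,\dots,2\ell$, each a copy of $W^2$. For every $0\le t<\ell$, $a,b\in I$ and $j\in W$, it has

- a *horizontal* edge from $(L_{ab}(t),j)$ in layer $2t$ to $(L_{ab}(t+1),j)$ in layer $2t+1$;
- a *vertical* edge from $(j,L_{ab}(t))$ in layer $2t+1$ to $(j,L_{ab}(t+1))$ in layer $2t+2$.

Both edges are said to have *step* $b-a$. The endpoints of an edge determine its label $(t,a,b,j)$, so there are $N$ distinct edges of each kind.

For $\pi=(a,b,c,d)\in I^4$, the *route* $\pi$ is the path that visits $(L_{ab}(t),L_{cd}(t))$ in layer $2t$ for each $t$. It starts at $s_\pi=(\ell a,\ell c)$ and ends at $e_\pi=(\ell b,\ell d)$. There are $N$ routes, one for each pair of the $\ell^4$ starts and $\ell^4$ ends.

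Give each edge $e$ a variable $z_e$. Let $\Phi(s,s')$ be the sum, over all paths from $s$ in the first layer to $s'$ in the last, of the product of the edge variables. With two more variables $x_\pi,y_\pi$ for each route, define
$$f(x,y,z)=\frac12\sum_{\pi,\pi'}y_\pi\,x_\pi\,\Phi(s_{\pi'},e_\pi)\,x_{\pi'} .$$

This function of $n=4N$ variables is computed by a sparse linear network. We add each $x_{\pi'}$ into its start vertex, propagate along the edges, and form the final sum. These stages take at most $N$, $4N$ and $3N$ additions and multiplications, so $f$ costs at most $2n$ operations. Moreover,
$$\frac{\partial^2f}{\partial x_\pi^2}=y_\pi\,\Phi(s_\pi,e_\pi).\tag{4}$$
The other diagonal entries of $H$ vanish, since $f$ has degree at most 1 in each remaining variable.

**Theorem 6.1.** *Let $1\le K<\infty$ and $\delta\in(0,1]$. Suppose a randomized algorithm outputs $h_1,\dots,h_n$ such that, for every input to $f$ in $(0,1)^n$ and every $i$,*
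$$\Pr\big[\,|H_{ii}|/K\le|h_i|\le K|H_{ii}|\,\big]\ge\delta .$$
*Then its cost is at least*
$$\frac{\delta N}{32}\log_2\frac{\delta(\ell-1)}{4000},$$
*which is $\Omega(n\log n)$ for fixed $\delta$, whatever the value of $K$.*

The proof sends the input $\theta=(x,y,z)$ to zero along a curve $\theta_j(\tau)=\tau^{\alpha_j}$, where the $\alpha_j$ are positive and linearly independent over $\mathbb Q$. Say that a function has *order* $\nu$ if it is asymptotic to $c\tau^\nu$, with $c\ne0$, as $\tau\to0^+$. Even a crude approximation must have the correct order. The first lemma shows that correct orders are expensive when their exponent vectors have a large determinant.

**Lemma 6.2.** *On input $\theta(\tau)$, a deterministic algorithm follows a single branch for all small $\tau$, and each output is eventually zero or has an order. Suppose this branch costs $\kappa$, and $r$ of the outputs have orders $\langle m_1,\alpha\rangle,\dots,\langle m_r,\alpha\rangle$ with $m_i\in\mathbb Z^n$. Then every $r\times r$ minor of the matrix with rows $m_i$ is at most $2^\kappa$ in absolute value.*

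We will choose $\alpha$ so that the route $\pi$ dominates the sum in (4). The second lemma then supplies the determinant, whichever entries the algorithm happens to get right.

**Lemma 6.3.** *For any nonempty set $\mathcal R$ of routes, the route–edge incidence matrix of $\mathcal R$ has an $r\times r$ minor, for some $r\ge|\mathcal R|/16$, of absolute value at least*
$$\Big(\frac{(\ell-1)|\mathcal R|}{4000N}\Big)^{r/2}.$$

These results have several consequences. Circuits here use $+,-,\times,\div$ and may have any depth.

**Corollary 6.4.**

*(a) For fixed $V$, any real unbiased estimator of the diagonal of the Hessian of $f$ with variances at most $VH_{ii}^2$ costs $\Omega(n\log n)$. An estimator of cost $O(n)$ must have $V=\Omega(\log n)$.*

*(b) Any circuit for the diagonal of the Hessian of $f$, or for its trace alone, has $\Omega(n\log n)$ gates.*

*(c) Let $g=\sum_{s,s'}u_s\Phi(s,s')v_{s'}$, summed over the starts and ends of routes. Then $g$ has a circuit of size $O(N)$, but its $N$ mixed derivatives $\partial^2g/\partial u_s\partial v_{s'}$ require size $\Omega(N\log N)$.*

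Adding a large multiple of $\|\theta\|^2$ makes $f$ convex on the unit cube and shifts the diagonal by a known constant. Thus the bound for exact computation also holds for convex functions. The bound for approximation is proved only for indefinite Hessians. Our model excludes exponentials and logarithms, and our $f$ has about $n^{1/8}$ layers, whereas the hard function of MSS has constant depth.

## 7. Related work

Estimating a diagonal from random products goes back to Bekas, Kokiopoulou and Saad (2007). Low-rank variance reduction was analyzed for the trace by Meyer et al. (2021), and for the diagonal by Baston and Nakatsukasa (2022). Epperly, Tropp and Webber (2024) refined it further.

The individual tools of Section 2 are known. The bound on $\|B\|$ follows the analysis of Halko, Martinsson and Tropp (2011). Jambulapati et al. (2020) use polynomial square roots in diagonal preconditioning. A cube root arises from balancing deflation against polynomial degree in Spielman and Woo (2009) and in Bakshi, Clarkson and Woodruff (2022). Step 2 of our rescaling is a randomized form of the iteration of Ruiz (2001). What we add is the self-improving rescaling of step 3, and the resulting entrywise guarantee with exact unbiasedness.

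The hardness theorem of MSS is a reduction from matrix multiplication, combined with a bounded-depth lower bound of Raz and Shpilka (2001). We know of no superlinear bound for matrix multiplication in unrestricted circuits, so that reduction does not give Theorem 6.1. Shpilka and Yehudayoff (2010) ask whether the Baur–Strassen theorem has an analogue for second derivatives. Corollary 6.4 answers this negatively for the diagonal, for the trace, and for a prescribed block with as many entries as the circuit has gates, up to a constant. It does not settle whether the whole Hessian of a circuit of size $s$ can be computed in size $O(s+n^2)$.

Lemma 6.2 combines the degree bound of Strassen (1973) with the classical fact that the index of value groups is at most the degree of a field extension. The alternating graph adapts a construction of Hesse (2003). Making straight paths uniquely shortest through convexity is familiar from Coppersmith and Elkin (2006). Lemma 6.3 uses the trace method of Chazelle and Lvov (2001), which Bodwin et al. (2024) apply to the discrepancy of shortest paths.

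## Appendix A. Proofs for Sections 2 and 4

We use three standard Gaussian estimates. Let $G$ be Gaussian with $a$ rows and $b$ columns, let $C$ be a fixed matrix, and let $t>0$. Each of the inequalities
$$\sigma_{\min}(G)\ge\sqrt b-\sqrt a-t\quad(\text{for }a\le b),\qquad\quad \|CG\|\le\|C\|_F+\|C\|(\sqrt b+t)\tag{5}$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001; Halko et al., 2011, §10). Also, $\Pr[|\chi_m^2/m-1|>t]\le2e^{-mt^2/8}$ for $0<t<1$ (Wainwright, 2019, Chapter 2).

**Proof of Lemma 2.1.** Let $\Pi$ be the orthogonal projector onto the range of $A^{1/2}\Omega$. Then $B=A^{1/2}(I-\Pi)A^{1/2}\succeq0$, and
$$\|B\|=\max\{y^\top Ay:\ \|y\|\le1,\ \Omega^\top A^{1/2}y=0\}.$$
We first show that $\|B\|\le\beta$ with the stated probability. If $k\ge n$, then $B=0$ almost surely. Otherwise, by rotation invariance, take $A$ diagonal with nonincreasing entries. Split $A$, $\Omega$ and $y$ into their first $k$ coordinates and the rest. Then $\|A_2\|\le n/k$ and $\|A_2^{1/2}\|_F\le\sqrt n$. By (5) with $t=\sqrt k/2$, except with probability $2e^{-k/8}$,
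$$\sigma_{\min}(\Omega_1)\ge\tfrac12\sqrt k,\qquad \|A_2^{1/2}\Omega_2\|\le\tfrac72\sqrt n .$$
The constraint on $y$ reads $\Omega_1^\top A_1^{1/2}y_1=-\Omega_2^\top A_2^{1/2}y_2$, so $\|A_1^{1/2}y_1\|\le7\sqrt{n/k}$. Hence $y^\top Ay\le49n/k+n/k=\beta$.

Next let $x=\sin^2\phi$ with $\phi\in[0,\pi/2]$, so that $T_j(1-2x)=\cos2j\phi$. The Fourier series of $|\sin\phi|$ gives
$$E:=p(x)-\sin\phi=\frac4\pi\sum_{j>q}\frac{\cos2j\phi}{4j^2-1}.$$
The coefficients telescope, so $|E|\le1/(\pi q)$. For $\phi>0$, any sum of consecutive terms $\cos2j\phi$ is at most $1/\sin\phi$ in absolute value. Summation by parts then gives $|E|\sin\phi\le1/(\pi q^2)$. Therefore
$$|p(x)^2-x|\le2|E|\sin\phi+E^2\le q^{-2}\qquad(0\le x\le1).$$
The spectrum of $B/\beta$ lies in $[0,1]$ and $R=B-P^2$, so $\|R\|\le\beta/q^2\le\eta$. ∎

**Proof of Lemma 2.2.** A round of step 2 uses $m=O(\lambda)$ products. A round of step 3 uses $4k+mq=O(\lambda n^{1/3})$. This gives the cost.

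Suppose $H\succeq0$. In any round, the $\chi^2$ bound with $t=1/3$ shows that each $\sigma_i$ lies between one and two times the variance of the sampled coordinate, except with total probability $2ne^{-\lambda}$. In step 3, as long as all $A_{ii}\le1$, Lemma 2.1 fails with probability at most $2e^{-\lambda}$. A union bound over the first round that fails gives the stated probability. We now assume that no round fails, and write $a$ and $a'$ for $A_{ii}$ before and after a round.

In step 2 we have $\|A_i\|\le\sqrt{\sigma_i}\le\sqrt2\|A_i\|$. Positive semidefiniteness gives $a^2\le\|A_i\|^2\le a\operatorname{tr}A$. Since $a'=a/\sqrt{\sigma_i}$,
$$\sqrt{a/(2\operatorname{tr}A)}\le a'\le1 .$$
The first round therefore gives $a'\ge(2n\rho)^{-1/2}$, and in particular $2na'\ge1/\rho$. In later rounds $\operatorname{tr}A\le n$, so $2na'\ge\sqrt{2na}$. After $\lceil\log_2\log_2\rho\rceil$ of these, $1/(4n)\le A_{ii}\le1$.

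In step 3 we have $|\Sigma_{ii}-a|\le1/6$, so $a\le\sigma_i+1/6\le2a+1/2$. Thus $a'\le1$ and
$$1/a'-4\le\tfrac12(1/a-4).$$
After $J_2$ rounds, $1/A_{ii}\le4+4n\,2^{-J_2}\le5$. ∎

**Proof of Theorem 4.1.** The costs follow from Section 2.3 and Lemma 2.2. Part (a) follows from (2) and (3).

For (b), Lemmas 2.1 and 2.2 and the choice of $\lambda$ show that, with probability at least $1-\delta$, all $A_{ii}\in[1/5,1]$ and $\|R\|\le\eta$. The claim is invariant under diagonal rescaling, so it suffices to prove it for $A$. Put $\mu=\sqrt{A_{ii}A_{jj}A_{aa}A_{bb}}\ge1/25$.

The two terms of $\hat A$ in (2) are independent, so their covariances add. The first contributes $\Sigma_{ia}\Sigma_{jb}+\Sigma_{ib}\Sigma_{ja}$. For all indices,
$$|A_{ia}|\le\sqrt{A_{ii}A_{aa}},\qquad|\Sigma_{ia}-A_{ia}|\le\eta\le5\eta\sqrt{A_{ii}A_{aa}} .$$
So this contribution is within $(20\eta+50\eta^2)\mu$ of $A_{ia}A_{jb}+A_{ib}A_{ja}$.

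For the second term, $\operatorname{Var}[(Rw)_iw_j]=\|R_i\|^2+R_{ij}^2\le2\eta^2$. By Cauchy–Schwarz, every covariance between its entries is at most $2\eta^2\le50\eta^2\mu$ in absolute value. The total error is at most $(20\eta+100\eta^2)\mu$, which is at most $\varepsilon\mu$ for $\eta=\varepsilon/30$. ∎

**Proof of Corollary 4.2.** If $\gamma<n^{-1/2}$, compute $H$ exactly with $n\le n^{1/3}\gamma^{-4/3}$ products. Otherwise take $\varepsilon=1$ and $k=\lceil n^{1/3}\gamma^{-4/3}\rceil+8\lambda$, so that a sample costs $O(n^{1/3}\gamma^{2/3})$ products.

After a successful set-up, Chebyshev's inequality shows that the mean of $\lceil12/\gamma^2\rceil$ samples of $\hat H_{ii}$ is within $\gamma H_{ii}$ of $H_{ii}$ with probability at least $3/4$. The median of $O(\lambda)$ independent such means fails with probability at most $\delta/n$. A union bound over $i$ finishes the proof. ∎

## Appendix B. Proofs for Section 6

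**Proof of Lemma 6.2.** We identify functions of $\tau$ that agree for all small $\tau>0$.

*Orders exist.* Call a field of such functions *tame* if every nonzero element has an order. Distinct monomials in $\theta(\tau)$ have distinct orders. So the $\theta_j$ are algebraically independent over $\mathbb R$, and $\mathbb R(\theta)$ is tame.

Let $\mathbb K$ be tame, let $a\in\mathbb K$ be positive, and consider $u+v\sqrt a$ with $u,v\in\mathbb K$. Each summand is zero or has an order, and so does their sum unless the leading terms cancel. If they cancel, then $u-v\sqrt a\sim2u$, and
$$u+v\sqrt a=\frac{u^2-v^2a}{u-v\sqrt a}$$
is again zero or has an order. Thus $\mathbb K[\sqrt a]$ is a domain of finite dimension over $\mathbb K$, and hence a tame field.

Elements of a tame field have eventually constant sign. By induction down the tree, the algorithm eventually follows one branch. If $g_1,\dots,g_\kappa$ are the results of its paid steps, then $\mathbb K=\mathbb R(\theta,g)$ is a tame finite extension of $\mathbb R(\theta)$. Every output is a real affine function of $(\theta,g)$.

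*A lower bound on a field degree.* Consider a minor of absolute value $\Delta>0$, on a set $J$ of columns. Let $h_1,\dots,h_n$ consist of the $r$ outputs together with the $\theta_j$ for $j\notin J$. Their exponent vectors, which are the $m_i$ and the corresponding unit vectors, form a basis of a lattice $\Gamma\subseteq\mathbb Z^n$ of index $\Delta$.

Distinct monomials in $h$ have distinct orders. Hence the $h_i$ are algebraically independent, and every nonzero element of $\mathbb F=\mathbb R(h)$ has its order in $\langle\Gamma,\alpha\rangle$. The field $\mathbb K$ is finitely generated of transcendence degree $n$, so $\mathbb K/\mathbb F$ is finite.

Take one Laurent monomial in $\theta$ for each coset of $\Gamma$. In any $\mathbb F$-linear combination of these monomials, the nonzero terms have distinct orders and cannot sum to zero. Therefore $[\mathbb K:\mathbb F]\ge\Delta$.

*An upper bound on the same degree.* Introduce unknowns $\Theta_1,\dots,\Theta_n,G_1,\dots,G_\kappa$. The $j$-th paid step gives an equation $Q_j=0$, where $Q_j$ is
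$$G_j-UV,\qquad VG_j-U,\qquad\text{or}\qquad G_j^2-U,$$
and $U,V$ are real affine functions of $\Theta,G_1,\dots,G_{j-1}$. If $g_j=0$ we take $Q_j=G_j$ instead. In every case $\partial Q_j/\partial G_j\ne0$ at $(\theta,g)$.

Add the $n$ affine equations stating that the expression for $h_i$ in terms of $(\Theta,G)$ equals $h_i$. This gives a square system over $\mathbb F$ with solution $(\theta,g)$.

We claim that its Jacobian there is nonsingular. Let $(\zeta,\xi)\in\mathbb K^{n+\kappa}$ lie in the kernel. Since $\mathbb K/\mathbb R(\theta)$ is finite and separable, there is an $\mathbb R$-derivation $\partial$ of $\mathbb K$ with $\partial\theta=\zeta$. Apply it to the identities $Q_j(\theta,g)=0$. The matrix $(\partial Q_j/\partial G_i)$ is triangular and invertible, so $\xi=\partial g$. The remaining rows of the Jacobian now say that $\partial h_i=0$ for all $i$. Thus $\partial$ vanishes on $\mathbb F$, and hence on its finite separable extension $\mathbb K$. So $(\zeta,\xi)=0$.

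There are $[\mathbb K:\mathbb F]$ embeddings of $\mathbb K$ over $\mathbb F$ into an algebraic closure of $\mathbb F$. They send $(\theta,g)$ to distinct nonsingular solutions of the system. By Bézout's inequality, the number of nonsingular solutions of a square system is at most the product of its degrees. Hence $\Delta\le[\mathbb K:\mathbb F]\le2^\kappa$. ∎

**Proof of Lemma 6.3.** Let $M$ be the incidence matrix of $\mathcal R$, restricted to horizontal edges with $1\le t\le\ell-1$. It has at most $N$ columns, and each row has $m=\ell-1$ ones.

The edge labelled $(t,a,b,j)$ lies on exactly those routes $(a,b,c,d)$ for which $(\ell-t)c+td=j$. Since $\ell$ is prime, $t$ and $\ell-t$ are coprime. So $c$ is determined modulo $t$, $d$ is determined modulo $\ell-t$, and each of $c,d$ determines the other. One of the two moduli is at least $\ell/2$, so each column has at most $2\ell$ ones.

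Two routes sharing two horizontal edges have the same $(a,b)$, and their lines $L_{cd}$ agree at two values of $t$. They are therefore equal.

It follows that $MM^\top$ has diagonal entries $m$ and off-diagonal entries 0 or 1, with at most $m(2\ell-1)\le3m^2$ off-diagonal ones in each row. Thus
$$\operatorname{tr}MM^\top=m|\mathcal R|,\qquad \operatorname{tr}\big((MM^\top)^2\big)\le4m^2|\mathcal R| .$$
Let $r$ be the number of eigenvalues that are at least $m/2$. Their sum is at least $m|\mathcal R|/2$, and by Cauchy–Schwarz it is at most $2m\sqrt{r|\mathcal R|}$. So $r\ge|\mathcal R|/16$.

By Cauchy–Binet, the sum of the squared $r\times r$ minors of $M$ is the $r$-th elementary symmetric function of the eigenvalues of $MM^\top$. This is at least $(m/2)^r$. The number of these minors is at most
$$\binom{|\mathcal R|}{r}\binom Nr\le\Big(\frac{256e^2N}{|\mathcal R|}\Big)^r .$$
Since $512e^2<4000$, the largest of them satisfies the claim. ∎

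**Proof of Theorem 6.1.** Choose positive exponents $\alpha_j$, linearly independent over $\mathbb Q$, such that each edge of step $u$ has its exponent in $(u^2,u^2+1/(2\ell))$.

Let $\pi=(a,b,c,d)$. The horizontal steps $u_0,\dots,u_{\ell-1}$ of any path from $s_\pi$ to $e_\pi$ sum to $\ell(b-a)$, so
$$\sum_tu_t^2=\ell(b-a)^2+\sum_t\big(u_t-(b-a)\big)^2 .$$
The same holds for the vertical steps, with $d-c$. A path is determined by its start and its steps. So every other path from $s_\pi$ to $e_\pi$ has a sum of squared steps at least 1 larger than that of $\pi$. Along any path, the exponents exceed the squared steps by less than 1 in total. Hence $\pi$ is the unique path of least total exponent, and the entry (4) has order $\langle m_\pi,\alpha\rangle$, where $m_\pi$ is the indicator vector of $y_\pi$ and the edges of $\pi$.

Fix a seed. Let $\kappa$ be the cost of the branch eventually followed on $\theta(\tau)$. Let $\mathcal R$ be the set of routes $\pi$ for which the output estimating (4) has order $\langle m_\pi,\alpha\rangle$. Lemmas 6.2 and 6.3 give $\kappa\ge\psi(|\mathcal R|)$, where $\psi(0)=0$ and
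$$\psi(s)=\max\Big\{0,\ \frac s{32}\log_2\frac{(\ell-1)s}{4000N}\Big\}.$$
This function is convex and nondecreasing.

If $\pi\notin\mathcal R$, the corresponding output is eventually zero or has the wrong order. It then fails to be within a factor $K$ for all small $\tau$. Applying the reverse Fatou lemma to the indicators of success at $\tau=1/2,1/3,\dots$ gives $\Pr[\pi\in\mathcal R]\ge\delta$. So $\mathbb E|\mathcal R|\ge\delta N$.

By Fatou's lemma along the same sequence, the cost of the algorithm is at least $\mathbb E\kappa$. By Jensen's inequality, $\mathbb E\kappa\ge\psi(\mathbb E|\mathcal R|)\ge\psi(\delta N)$. ∎

**Proof of Corollary 6.4.** (a) If $H_{ii}=0$, the estimate is zero almost surely. Otherwise $X=h_i/H_{ii}$ satisfies $\mathbb E|X|\ge1$ and $\mathbb EX^2\le1+V$. The Paley–Zygmund and Markov inequalities give
$$\Pr\big[|X|\ge\tfrac12\big]\ge\frac1{4(1+V)},\qquad\Pr\big[|X|>3(1+V)\big]\le\frac1{9(1+V)} .$$
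So Theorem 6.1 applies with $K=3(1+V)$ and $\delta=1/(8(1+V))$. For $V\le\log n$ it gives cost $\Omega(n\log n/(1+V))$, which implies both claims.

(b) A nonzero rational function is nonzero at $\theta(\tau)$ for all small $\tau$. So a circuit for the entries (4) is eventually valid along the curve, and the preceding proof, with $\mathcal R$ the set of all routes, shows that it costs at least $\psi(N)=\Omega(N\log N)$.

The Baur–Strassen theorem states that if a rational function can be computed with $\kappa$ nonscalar multiplications and divisions, then all its first partial derivatives can be computed with $3\kappa$. Now $\operatorname{tr}H=\sum_\pi y_\pi\Phi(s_\pi,e_\pi)$, and the entries (4) equal $y_\pi\,\partial(\operatorname{tr}H)/\partial y_\pi$. A circuit for the trace of cost $\kappa$ therefore satisfies $3\kappa+N\ge\psi(N)$.

(c) The function $g$ is computed by one pass through the graph. Its mixed derivatives are the $N$ polynomials $\Phi(s_\pi,e_\pi)$, and $N$ further multiplications turn these into the entries (4). ∎
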